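# How Much Re-Blurring Erases CUDA? Sharp Thresholds for Convolution-based Unlearnable Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Convolution-based Unlearnable DAtaset (CUDA) blurs each class with a secret filter, or key, so that models learn the key instead of the content. A natural defense is to blur the data again at random, and experiments with small filters suggest that it fails. We determine how far this robustness extends for Gaussian data in exact arithmetic, against random filters drawn independently of the keys and the data.

On $N\times N$ images with cyclic convolution, CUDA's random keys survive every such filter of width $o(\log N)$. This is tight: up to any fixed tolerance, width $O(\log N)$ hides the keys whose frequency response has no zero. In contrast, random keys with a zero survive every width $o(N)$, and they occur with positive probability at CUDA's own parameters.

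In the original $d$-dimensional model with keys $[a,1,a]$, $0\le a\le p$, we find the exact threshold for symmetric filters with nonnegative response. Hiding all keys takes half-width $c(p)\log d$ for $p<1/2$, with an explicit constant, and $(\log d)^2/(2\pi^2)$ for $p=1/2$. Above the first threshold, a suitable re-blurring of both training and test inputs restores the optimal clean accuracy to within any fixed tolerance.

## 1. Introduction

Unlearnable datasets aim to let people publish images without supplying useful training data to whoever scrapes them. Early methods add small noises [1], which adversarial training can overcome [2]. Sadasivan, Soltanolkotabi and Feizi [3] instead convolve each class with its own private random filter. Networks trained on their CIFAR-10 CUDA learn a *shortcut*. They score 99.91% when test images carry the matching filters and 2.53% when the filters are permuted.

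The first adaptive defense tested in [3] convolves the training images with fresh random $3\times3$ filters. It fails, and the authors conclude that CUDA is robust to random convolution augmentations. Could a different distribution of filters succeed? If so, could better keys stop it?

We answer both questions for Gaussian data. Call a key *notched* if its frequency response vanishes somewhere. Theorems 2 and 3 make the following statement precise.

**Theorem 1 (Informal).** *Consider isotropic Gaussian data, exact arithmetic, and random filters independent of the keys and the data.*

- *On $N\times N$ cyclic images, hiding CUDA's un-notched random keys up to a fixed tolerance takes width $\Theta(\log N)$. Hiding its notched random keys takes width $\Omega(N)$.*
- *In the three-tap model of [3], hiding every key $a\in[0,p]$ with symmetric filters of nonnegative response takes half-width $(c(p)+o(1))\log d$ if $p<1/2$, and $(1+o(1))(\log d)^2/(2\pi^2)$ if $p=1/2$.*

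Thus the robustness seen in [3] holds asymptotically against all short filters, and for un-notched keys it ends at logarithmic width. Keeping only notched keys extends it to every width $o(N)$, with the same key size and blur parameter.

## 2. Related Works

**Unlearnable data.** Yu *et al.* [4] explain additive poisons as shortcuts. Huang *et al.* [5] analyze the gradients that CUDA induces and propose a variant with better image quality. Cai *et al.* [6] design perturbations that empirically withstand spectral filtering. Wang *et al.* [7] certify unlearnability through smoothing in parameter space. These works do not bound the filter width needed to remove a shortcut.

**Defenses against CUDA.** The closest works are [8] and [9]. Kim and Sandoval-Segura [8] raise CIFAR-10 accuracy from 23.25% to 29.01% with random sharpening kernels, and to 78.53% by also discarding high frequencies. Li *et al.* [9] use random interpolation, guided by a hypothesis that they test numerically on Gaussian mixtures. We know of no earlier bound that covers all random filters of a given width, and no earlier proof that one erases the CUDA shortcut.

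**Tools.** Recognizing a blur by its spectral zeros is a classical idea [10, 11]. Our lower bounds use a multiscale sign test in the spirit of [12]. Our constructions use Zolotarev's rational functions [13, 14] and Hermite–Walsh interpolation [15], with zeros clustered geometrically as in Newman [16]. Masking a function with a Gaussian process is known from differential privacy [17].

## 3. Re-Blurring and Notched Keys

### 3.1. Preliminaries

Following [3], the label $y\in\{\pm1\}$ is uniform and $x\sim\mathcal N(y\mu,I)$. The norm $\|\mu\|>0$ stays fixed as the dimension grows. The optimal clean accuracy is $\phi(\|\mu\|)$, where $\phi$ is the standard normal CDF. Class $y$ is filtered with a key $s_y$. An *augmentation* is a random filter $T$, drawn afresh for each sample and independently of the keys, the sample and the label. We use two models.

**Image model.** Here $x$ is indexed by $\mathbb Z_N^2$, so $d=N^2$, and convolution is cyclic. Fix an odd $k\ge3$ and $p_b>0$. Keys are drawn as in [3]: a random entry of a $k\times k$ array, the *spike*, equals 1, and the others are independent and uniform on $[0,p_b]$. With indices centered at 0, the frequency response is
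$$\hat S(\omega,\theta)=\sum_{j,l}s_{jl}e^{i(j\omega+l\theta)}.$$
An augmentation of half-width $m$ is any random nonzero real filter supported in $\{-m,\dots,m\}^2$.

**Three-tap model.** This is the model analyzed in [3]. Let $U\in\mathbb R^{d\times d}$ have entries $1/2$ next to the diagonal and 0 elsewhere. Its eigenvalues are $\cos\omega_j$, where $\omega_j=j\pi/(d+1)$. The key $a\in[0,p]$, with $0<p\le 1/2$, acts as $S=I+2aU$. An augmentation of half-width $m$ is $T=t(U)$, where $t$ is a random nonzero polynomial of degree at most $m$ that is nonnegative on $[-1,1]$.

In both models, let $Q_s^\mu$ be the law of $TS(\mu+z)$ with $z\sim\mathcal N(0,I)$. Put $Q_s=Q_s^0$, and write $\mathrm{id}$ for the identity key. The *overlap* of two keys is $1-\mathrm{TV}(Q_s,Q_{s'})$. A small overlap means that the key can be read from an augmented input that has no class content at all.

Like the theory in [3], we omit per-image rescaling. The tests in our lower bounds are invariant to it. Logarithms are natural, and constants may depend on $k$, $p_b$ and $p$.

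### 3.2. Limitations of existing works

The experiments in [3, 8] each test a few distributions of $T$, and the theorem in [3] involves no augmentation.

One might try to prove robustness by noting that the polynomial $\hat S$ always divides $\hat T\hat S$. However, one sample reveals this product only approximately, and our results show that the approximation is decisive.

A proof must also use the secrecy of the keys. A defender who knows both keys can take $T=S_1^jS_{-1}^{n-j}$ with $j$ uniform on $\{0,\dots,n\}$. This gives overlap at least $n/(n+1)$ in every dimension.

### 3.3. Our method: notched keys

A key in the image model is *notched* if $\hat S$ has a zero at some real $(\omega,\theta)$. Let $q$ be the probability of this event. We propose that the publisher redraw each key until
$$\hat S(0,0)\,\hat S(\pi,0)\,\hat S(0,\pi)\,\hat S(\pi,\pi)<0. \tag{1}$$
This check needs only four signed sums of the entries, and it forces a notch. A filter of width $o(N)$ can create or cancel dips this narrow at only a vanishing fraction of frequencies. It therefore misses the secret one.

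## 4. Theory for Re-Blurring

All proofs are in the appendix. We first relate overlap to the shortcut experiment in [3].

**Lemma 1.** *Suppose the two keys have overlap $\eta$.*

*(a) Some classifier has error at most $e^{\|\mu\|^2/2}\sqrt\eta$ on augmented CUDA data, and accuracy exactly $1/2$ on clean data, whether or not the clean data are augmented.*

*(b) Every classifier with error $\eta'$ on augmented CUDA data has accuracy at most $e^{2\|\mu\|^2}\sqrt{\eta'}$ when the keys are swapped.*

So when the overlap vanishes, the Bayes classifier follows the key and ignores the content. Next we show that notched keys are available.

**Lemma 2.** *Every key satisfying (1) is notched. Condition (1) has positive probability for both settings used in [3], namely $(k,p_b)=(3,0.3)$ and $(9,0.06)$. For all $k$ and $p_b$, we have $q<1$.*

The next lemma says how precisely one sample locates the complex zeros of a filter. Let $\mathcal P_n$ be the set of nonzero nonnegative trigonometric polynomials of degree at most $n$, viewed as Laurent polynomials in $\zeta=e^{i\omega}$. For $P\in\mathcal P_n$, define the Blaschke product
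$$B_P(\zeta)=\prod_b\frac{\zeta-b}{1-\bar b\zeta},$$
where $b$ runs, with multiplicity, over the zeros of $\zeta^nP(\zeta)$ in the open unit disc $\mathbb D$. There are at most $n$ of them.

**Lemma 3.** *Let $n\ge1$, $N\ge3$ and $P\in\mathcal P_n$. Suppose we observe $V_j=P(e^{i\omega_j})E_j$ for $j=1,\dots,N$, where either $\omega_j=2\pi j/N$, or $\omega_j=\pi j/(N+1)$ and $P$ is even. The $E_j>0$ are i.i.d., and $\log E_j$ has a fixed positive continuous density. There is a set $\mathcal L(V)\subset\mathbb D\setminus\{0\}$, defined without knowledge of $P$, with the following property. With probability at least $1-1/N$, it contains every zero of $P$ in $\mathbb D\setminus\{0\}$, and every $\zeta\in\mathcal L(V)$ satisfies*
$$(1-|\zeta|)\,|B_P(\zeta)|^2\le \frac{Cn^2\log^2N}{N}.$$

We can now state the result for images. Let $\mathrm{Ov}_N(m)$ be the supremum, over augmentations of half-width $m$, of the expected overlap of two independent keys $s,s'$.

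**Theorem 2 (Main result for images).**

*(a) $\mathrm{Ov}_N(m)\le CN^{-1/(8(2m+k))}$. In particular, it tends to 0 if $m=o(\log N)$.*

*(b) If $m=o(N)$, then, uniformly over augmentations,*
$$\mathbb E\big[(1-\mathrm{TV}(Q_s,Q_{s'}))\,\mathbf 1\{s\text{ or }s'\text{ is notched}\}\big]\to0.$$

*(c) For every $\delta\in(0,1)$, there are a set $\mathcal K$ of un-notched keys with probability at least $1-q-\delta$ and an augmentation of half-width $O_\delta(\log N)$ such that $\limsup_N\mathrm{TV}(Q_s,Q_{\rm id})\le\delta$ for every $s\in\mathcal K$.*

*Consequently, $\mathrm{Ov}_N(m)\to(1-q)^2$ whenever $m/\log N\to\infty$ and $m/N\to0$.*

By (b) and Lemma 2, keys conditioned on (1) have vanishing expected overlap for all $m=o(N)$. This range cannot be extended to $m=N/2$. At that width, a global average times a widely spread random gain hides every key.

For the three-tap model we obtain exact constants. For $\lambda\in(0,1)$, put
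$$M(\lambda)=\frac\pi2\,\frac{K(\sqrt{1-\lambda^2})}{K(\lambda)},\qquad \rho=\exp\frac{\pi^2}{2M(\lambda)},$$
where $K(\lambda)=\int_0^1[(1-u^2)(1-\lambda^2u^2)]^{-1/2}du$. We use the bound $M(\lambda)\le\log(4/\lambda)$ [14, Sec. 3] and two classical facts.

- **(Z1)** For each $m\ge1$, there are $w_1,\dots,w_m\in[\lambda,1]$ such that $W(w)=\prod_j\frac{w-w_j}{w+w_j}$ satisfies $|W|\le2\rho^{-m}$ on $[\lambda,1]$. This is Zolotarev's solution; see [13, Secs. 50–51] and [14, Cor. 3.2, Thm. 3.3].
- **(Z2)** There is an atomless probability measure $\chi$ on $[\lambda,1]$ with $\int\log\big|\frac{w+\bar b}{w-b}\big|\,d\chi(w)\le\log\rho$ whenever $\operatorname{Re}b>0$. This is the Green equilibrium measure; see [18, Sec. II.5] and [14, Eq. (3.2)].

The substitution $\xi=\cot^2(\omega/2)$ turns the response of a key into
$$1+2a\cos\omega=(1+2a)\,e^{f_\kappa(\xi)},\qquad f_\kappa(\xi)=\log\frac{\xi+\kappa}{\xi+1},\qquad \kappa=\frac{1-2a}{1+2a}. \tag{2}$$
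The next lemma builds a random polynomial that absorbs these factors.

**Lemma 4.** *Fix $\lambda,\delta,\epsilon\in(0,1)$. There is a random continuous function $G:[0,\infty]\to\mathbb R$ with two properties.*

*(a) For every $\kappa\in[\lambda^2,1]$, the laws of $G+f_\kappa$ and $G$ are within $\delta$ in total variation.*

*(b) For every $m\ge1$, there are monic real polynomials $D_m$ and $X_m[G]$ of degree $m$, positive on $[0,\infty)$, with $D_m$ deterministic, such that*
$$\left|\frac{X_m[G](\xi)}{D_m(\xi)}\,e^{-G(\xi)}-1\right|\le \frac{C(G)\,\rho^{-(1-\epsilon)m}}{1+\xi}\qquad(\xi\ge0).$$
*Here $C(G)$ is almost surely finite and does not depend on $m$.*

Let $\Delta_d(m)=\inf_T\sup_{a\in[0,p]}\mathrm{TV}(Q_a,Q_{\rm id})$, where the infimum is over augmentations of half-width $m$.

**Theorem 3 (Exact threshold).** *In the three-tap model, define*
$$m^*=\begin{cases}\dfrac{1}{\pi^2}\,M\!\left(\sqrt{\dfrac{1-2p}{1+2p}}\right)\log d,&p<1/2,\\[3mm] \dfrac{\log^2d}{2\pi^2},&p=1/2.\end{cases}$$
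*Fix $\varepsilon\in(0,1)$. If $m\le(1-\varepsilon)m^*$, then $\liminf_d\Delta_d(m)\ge\varepsilon$. If $m\ge(1+\varepsilon)m^*$, then $\Delta_d(m)\to0$.*

Hiding the key would be useless if it also destroyed the label. Let $\tau$ be the accuracy, on augmented clean data, of the Bayes classifier for augmented CUDA data. Let $\nabla\mu$ be the array of differences between neighboring pixels of $\mu$.

**Corollary 1.** *Fix $\delta\in(0,1)$. In each of the following cases, an augmentation that depends on neither the keys nor $\mu$ achieves $\liminf\tau\ge\phi(\|\mu\|)-2\delta$.*

*(a) The three-tap model with $p<1/2$, any two keys, and half-width at most $(1+\varepsilon)m^*$, for any fixed $\varepsilon>0$.*

*(b) The image model with two keys in $\mathcal K$, half-width $O_\delta(\log N)$, and means satisfying $\|\nabla\mu\|\to0$.*

## 5. Discussion

**Why do notches help?** For an un-notched key, $\log|\hat S|$ is analytic, so filters of half-width $m$ can absorb it with error exponentially small in $m$. One sample detects only errors of order $d^{-1/2}$, which gives the logarithm. As the key's zeros approach the unit circle, absorption slows down, and the threshold in Theorem 3 becomes $\log^2d$. Once a zero lies at a secret real frequency, three Fourier coefficients reveal the key.

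**Limitations and future directions.** Our results are asymptotic, and we report no experiments. For $p=0.3$ we have $m^*\approx0.204\log d$, so lower-order terms will matter at CIFAR sizes. The augmentations we construct have a large dynamic range when $\delta$ is small.

The lower bounds show that the shortcut survives, in the sense of Lemma 1. They do not determine the clean accuracy of a given learner. They also do not cover added noise, quantization, the spatially varying maps of [9], the image-wide frequency masks of [8], or defenses that estimate the keys from the dataset. In particular, attenuating a band and then adding noise could conceal a notch in that band. Making notches robust to this is a natural next problem.

## References

[1] H. Huang, X. Ma, S. Erfani, J. Bailey, Y. Wang. Unlearnable examples: Making personal data unexploitable. ICLR, 2021.

[2] L. Tao, L. Feng, J. Yi, S.-J. Huang, S. Chen. Better safe than sorry: Preventing delusive adversaries with adversarial training. NeurIPS, 2021.

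[3] V. S. Sadasivan, M. Soltanolkotabi, S. Feizi. CUDA: Convolution-based unlearnable datasets. CVPR, 2023.

[4] D. Yu, H. Zhang, W. Chen, J. Yin, T.-Y. Liu. Availability attacks create shortcuts. KDD, 2022.

[5] Y. Huang, J. Styborski, M. Lyu, F. Wang, A. Kong. Leveraging imperfect restoration for data availability attack. arXiv:2609.04627.

[6] J. Cai et al. Full spectrum unlearnable examples via spectral equalization. arXiv:2606.26719.

[7] D. Wang et al. Provably unlearnable data examples. arXiv:2405.03316.

[8] D. Kim, P. Sandoval-Segura. Learning from convolution-based unlearnable datasets. arXiv:2411.01742.

[9] M. Li et al. Detecting and corrupting convolution-based unlearnable examples. AAAI, 2025.

[10] M. Cannon. Blind deconvolution of spatially invariant image blurs with phase. IEEE Trans. ASSP, 1976.

[11] R. Lane, R. Bates. Automatic multidimensional deconvolution. JOSA A, 1987.

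[12] L. Dümbgen, R. Johns. Confidence bands for isotonic median curves using sign tests. J. Comput. Graph. Statist., 2004.

[13] N. Akhiezer. *Elements of the Theory of Elliptic Functions.* AMS, 1990.

[14] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. arXiv:1609.09494.

[15] J. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain.* AMS, 1935.

[16] D. Newman. Rational approximation to $|x|$. Michigan Math. J., 1964.

[17] R. Hall, A. Rinaldo, L. Wasserman. Differential privacy for functions and functional data. JMLR, 2013.

[18] E. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.

## A. Appendix

### A.1. Two Gaussian facts

**Shifts.** Shifting a sequence of i.i.d. standard Gaussians by $v\in\ell^2$ changes its law by $2\phi(\|v\|/2)-1\le\|v\|/2$ in total variation.

**Coupling.** Suppose two copies $T,T'$ of an augmentation can be coupled so that, outside an event of probability at most $\delta+o(1)$,
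$$TS=T'(I+E)O.$$
Here $O$ is deterministic and orthogonal, and $E$ is symmetric with $\|E\|_F\to0$ in probability. Then, for bounded $\mu$,
$$\mathrm{TV}(Q_s^\mu,Q_{\rm id}^\mu)\le\delta+\|O\mu-\mu\|+o(1). \tag{3}$$
Indeed, $O(\mu+z)\sim\mathcal N(O\mu,I)$, which is within $\|O\mu-\mu\|$ of $\mathcal N(\mu,I)$. By Pinsker's inequality, applying $I+E$ changes this law by at most $C(1+\|\mu\|)\|E\|_F$ when $\|E\|_F\le1/2$. Applying $T'$ and averaging over the coupling cannot increase the distance.

### A.2. Proof for Lemma 1

The likelihood ratio between $\mathcal N(\mu_1,I)$ and $\mathcal N(\mu_2,I)$ has second moment $e^{\|\mu_1-\mu_2\|^2}$. By Cauchy–Schwarz, every event $\mathcal E$ determined by $(x,T)$ satisfies
$$\mathbb P_{\mu_1}(\mathcal E)\le e^{\|\mu_1-\mu_2\|^2/2}\,\mathbb P_{\mu_2}(\mathcal E)^{1/2}. \tag{4}$$

For (a), an optimal test between $Q_{s_1}$ and $Q_{s_{-1}}$ has two error probabilities summing to $\eta$. Both laws are symmetric under negation, so the test can be taken even. Inequality (4) with $\mu_2=0$ bounds its error. Negation exchanges the two clean classes and commutes with $T$, so an even classifier has clean accuracy $1/2$.

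For (b), apply (4) with means $y\mu$ and $-y\mu$ to the event that $TS_{-y}x$ is labeled $y$. Then average over $y$ and use the concavity of the square root. $\square$

### A.3. Proof for Lemma 2

If $\hat S$ has no zero, the winding number of $\omega\mapsto\hat S(\omega,\theta)$ does not depend on $\theta$. For $\theta\in\{0,\pi\}$, we have $\hat S(-\omega,\theta)=\overline{\hat S(\omega,\theta)}$. Hence the winding number is odd exactly when $\hat S(0,\theta)\hat S(\pi,\theta)<0$. The two parities agree, which excludes (1).

Now put the spike at the center, fill the $r$ rows of odd index with a value $b$, and set the other entries to 0. The four factors in (1) are $1\pm rkb$ and $1\pm rb$. So (1) holds when $1/(rk)<b<1/r$, and it also holds for all nearby keys. Take $(r,b)=(2,0.25)$ for $k=3$, and $(r,b)=(4,0.05)$ for $k=9$.

Finally, a key whose non-spike entries sum to less than 1 has no notch. Thus $q<1$. $\square$

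### A.4. Proof for Lemma 3

**The list.** Rescale so that $E_j$ has median 1. Discard the indices with $V_j=0$. These are the at most $n$ grid zeros of $P$. A *run* is a set of consecutive remaining indices. Say that $P'\in\mathcal P_n$ *fits* if every run $J$ satisfies
$$\big|\#\{j\in J:V_j\le P'(e^{i\omega_j})\}-|J|/2\big|\le2\sqrt{|J|\log N}.$$
On the second grid we allow only even $P'$. Let $\mathcal L(V)$ consist of all zeros in $\mathbb D\setminus\{0\}$ of polynomials that fit.

Let $F$ be the CDF of $\log E_j$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability at least $1-2N^{-6}$, all runs $J$ and all $u\in\mathbb R$ satisfy
$$\big|\#\{j\in J:\log E_j\le u\}-|J|F(u)\big|\le2\sqrt{|J|\log N}.$$
We work on this event. Taking $u=0$ shows that $P$ fits, which proves the first claim.

**Polynomials that fit are close to $P$.** Let $P'$ fit, and let $0<\eta\le1$. Suppose $P'>e^\eta P$ throughout a run $J$. The two displays give $|J|(F(\eta)-1/2)\le4\sqrt{|J|\log N}$, so $|J|\le C\eta^{-2}\log N$. The same holds if $P'<e^{-\eta}P$ throughout $J$.

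Each of these two inequalities defines at most $n$ arcs of the circle. Put $R=1-P'/P$, and let $\sigma$ be normalized arc length. Since $|R|>\eta$ implies $|\log(P'/P)|>\eta/2$, counting grid points in these arcs gives
$$\sigma\{|R|>\eta\}\le\gamma/\eta^2\quad(0<\eta\le1),\qquad\gamma=Cn\log N/N. \tag{5}$$

Let $\zeta\in\mathbb D\setminus\{0\}$ be a zero of $P'$. Put $h=1-|\zeta|$ and $\Lambda=C_1n^2\log^2N/N$, with $C_1$ large. The claim is trivial if $h<\Lambda$ or $P(\zeta)=0$. Otherwise $\gamma\le1/2$ and $R(\zeta)=1$. Integrating (5) gives
$$\int\min(1,R^2)\,d\sigma\le\gamma\log(e/\gamma)\le\Lambda/2. \tag{6}$$

**Large values of $R$.** Write $R=g_1/g_2$, where $g_1(z)=z^n(P-P')(z)$ and $g_2(z)=z^nP(z)$ are nonzero polynomials of degree at most $2n$. For a polynomial $g$ with roots $z_j$, define
$$u_g(\omega)=\sum_j\log\frac{1+|z_j|}{|e^{i\omega}-z_j|}.$$
Each term lies between 0 and $-\log|\sin((\omega-\arg z_j)/2)|$. Its integral is therefore at most $C$ over the circle, and at most $C\gamma\log(e/\gamma)$ over any set of measure at most $\gamma$.

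On the circle, $\log|R|=c_0+u_{g_2}-u_{g_1}$ for a constant $c_0$. On $\{|R|\le1\}$, which has measure at least $1/2$, we have $c_0\le u_{g_1}$. Hence $c_0\le Cn$. Integrating over $\{|R|>1\}$ now gives
$$\int\log^+|R|\,d\sigma\le Cn\gamma\log(e/\gamma)\le\Lambda/2. \tag{7}$$

**Passing into the disc.** Let $\Pi_\zeta\le2/h$ be the Poisson kernel at $\zeta$. Apply the Poisson–Jensen formula to $g_1$ and $g_2$. The Blaschke factors of $g_1$ have modulus at most 1, so
$$0=\log|R(\zeta)|\le\int\log|R|\,\Pi_\zeta\,d\sigma-\log|B_P(\zeta)|.$$
Split $\log|R|=\frac12\log\min(1,R^2)+\log^+|R|$. Use Jensen's inequality and (6) on the first term, and (7) on the second. This gives
$$\log|B_P(\zeta)|\le\tfrac12\log(\Lambda/h)+\Lambda/h.$$
Since $h\ge\Lambda$, we conclude that $h|B_P(\zeta)|^2\le e^2\Lambda$. $\square$

### A.5. Proof for Theorem 2

Condition on the positions of the spikes. For fixed $\theta$, write
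$$\hat S(\omega,\theta)=e^{-i(k-1)\omega/2}g(e^{i\omega}),\qquad g(\zeta)=\sum_{j=0}^{k-1}c_j\zeta^j.$$
Each $c_j$ is the transform at $\theta$ of one row of the key, so the $c_j$ are independent and bounded. Two uniform entries at distance $l$ in a row give its $c_j$ a planar density at most $C/|\sin l\theta|$. Every row has such a pair with $l\in\{1,2\}$, and rows without the spike have one with $l=1$.

**Part (a).** Put $n=2m+k$. The bound is trivial unless $N$ is large and $n\le\log N$.

The function $\hat T(\cdot,\theta)$ vanishes identically for at most $2m$ values of $\theta$. Let $\theta$ be the first grid value in $[\pi/6,\pi/3]$ for which it does not. This value depends only on $T$. Almost surely it can also be read from the output, as the first nonzero Fourier row in that range. The squared moduli on this row satisfy the hypotheses of Lemma 3, with $P=|\hat T\hat S|^2(\cdot,\theta)$ and exponential $E_j$.

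Choose a root $z$ of $g$ measurably. Let $\zeta(s,\theta)=z$ if $|z|\le1$, and $\zeta(s,\theta)=1/\bar z$ otherwise. Almost surely this is a nonzero root of the Laurent polynomial $|\hat S|^2(\cdot,\theta)$. If it lies within $r$ of a point $b\in\overline{\mathbb D}$, then $g$ or its conjugate reversal has modulus at most $Cr$ at $b$. The densities of $c_0$ and $c_{k-1}$ bound the probability of this by $Cr^2$. So $\zeta(s,\theta)$ has a bounded density on $\mathbb D$, uniformly in $\theta\in[\pi/6,\pi/3]$.

To distinguish $s$ from $s'$, answer $s'$ when $\zeta'=\zeta(s',\theta)$ belongs to $\mathcal L(V)$. Under $Q_{s'}$, this errs with probability at most $1/N$. Under $Q_s$, condition on $T$ and $s$, which fixes $P$ and $\theta$, and average over $s'$. By Lemma 3, for large $N$ the error is at most
$$1/N+\mathbb P\{1-|\zeta'|\le N^{-1/2}\}+\mathbb P\{|B_P(\zeta')|\le N^{-1/8}\}.$$
The middle term is $O(N^{-1/2})$. For the last term, the AM–GM inequality and the bounded density give
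$$\mathbb E\,|B_P(\zeta')|^{-1/n}\le1+\frac1n\sum_b\mathbb E\,\frac2{|\zeta'-b|}\le C.$$
Markov's inequality bounds it by $CN^{-1/(8n)}$. The overlap is at most the sum of the two errors, which proves (a).

**Part (b).** By symmetry, it suffices to treat the event that $s'$ is notched.

*The notch is random and nondegenerate.* For $\theta\in\{0,\pi\}$, the polynomial $g$ has real coefficients with a joint density. A root on the unit circle would be shared with the reversal of $g$. Their resultant is a nonzero polynomial in the coefficients, as $g=2+\zeta^{k-1}$ shows. So almost surely there are no zeros on these two lines.

Away from these lines, two rows without the spike give $(\hat S',\partial_\omega\hat S')$ a locally bounded density in $\mathbb C^2$. On each compact set avoiding the lines, a ball of radius $r$ therefore contains a zero with probability $O(r^2)$. It contains a zero with $\partial_\omega\hat S'=0$ with probability $O(r^4)$. Covering by $O(r^{-2})$ balls and letting $r\to0$ shows that almost surely there is no zero of the second kind.

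Let $\omega^*$ be the lexicographically first zero of $\hat S'$ in $[0,2\pi]^2$. The first estimate shows that its law is absolutely continuous. By independence, $\hat S(\omega^*)\ne0$ almost surely.

*The test.* Assume $m\ge1$, and put $\ell=\lceil\sqrt{N/m}\rceil$ and $h=2\pi\ell/N$. Then $\ell\to\infty$ and $mh\to0$. At a grid point $(\omega,\theta)$, define
$$\mathsf Df=\log|f(\omega+h,\theta)|+\log|f(\omega-h,\theta)|-2\log|f(\omega,\theta)|.$$
Apply $\mathsf D$ to the Fourier transform of the output, at the grid point nearest $\omega^*$. Answer $s'$ if the value is defined and exceeds $\log\ell$. The statistic is a sum of contributions from the noise, the key and $T$.

The noise contributes $O_{\mathbb P}(1)$, uniformly over grid points. For almost every fixed pair of keys, $\mathsf D\hat S\to0$ by continuity. In contrast, $|\hat S'|=O(1/N)$ at the middle point, while $|\hat S'|\ge ch$ at the other two for large $N$, with $c=c(s')>0$. Hence $\mathsf D\hat S'\ge2\log\ell-O(1)$.

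*The contribution of $T$.* Fix $T$, and discard the at most $2m$ rows on which $\hat T$ vanishes identically. On any other row, $\hat T$ has at most $2m$ nonzero roots $z=re^{i\alpha}$ in the variable $e^{i\omega}$. Each satisfies
$$\left|\partial_\omega^2\log|e^{i\omega}-z|\right|\le\frac r{|e^{i\omega}-z|^2}\le\frac1{4\sin^2((\omega-\alpha)/2)}.$$
Discard the $O(mh)$ fraction of grid points within $2h$ of some $\alpha$. At the remaining points, a root contributes at most $Ch^2/\operatorname{dist}(\omega,\alpha)^2$ to $|\mathsf D\hat T|$. Summed over those points of the row, this is at most $CNh$.

By Markov's inequality, $|\mathsf D\hat T|\le1$ outside an $O(mh)$ fraction of the grid. The cells of the exceptional points have total area $O(mh)\to0$. By absolute continuity, $\omega^*$ lies in these cells with probability $o(1)$, uniformly in $T$. Both errors of the test therefore tend to 0 on average over the keys, by dominated convergence. This proves (b).

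**Part (c).** For an un-notched key, $f_s=\log|\hat S|$ is even and real analytic. Thus
$$f_s(\omega,\theta)=\sum_{v\in\mathbb Z^2}f_{s,v}\cos(v_1\omega+v_2\theta),$$
with exponentially decaying coefficients. Choose $\alpha,L>0$ so that the set $\mathcal K$ of un-notched keys with $\sum_vf_{s,v}^2e^{2\alpha|v|_1}\le L^2$ has probability at least $1-q-\delta$. With i.i.d. standard Gaussians $Z_v$, put
$$G(\omega,\theta)=\frac L\delta\sum_vZ_v\,e^{-\alpha|v|_1}\cos(v_1\omega+v_2\theta).$$
Let $\hat T_G$ be the Fourier series of $e^G$ truncated to $|v|_\infty\le m$, where $m=\lceil8\alpha^{-1}\log N\rceil$. This is a real symmetric filter with a positive central entry.

Almost surely, $G$ is holomorphic for $|\operatorname{Im}\omega|,|\operatorname{Im}\theta|<\alpha$. The coefficients of $e^G$ are then $O(e^{-\alpha|v|_1/2})$, so
$$\|\hat T_Ge^{-G}-1\|_\infty\le C(G)e^{-\alpha m/4}\le C(G)N^{-2}.$$

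For $s\in\mathcal K$, the shift bound gives a copy $G'$ of $G$ that equals $G+f_s$ with probability at least $1-\delta$. On this event, $T_GS=T_{G'}(I+E)O_s$ for large $N$. Here $O_s$ is the orthogonal filter with response $\hat S/|\hat S|$, and $\|E\|_F=O_{\mathbb P}(1/N)$. Inequality (3) with $\mu=0$ proves (c).

For the last assertion, (b) gives $\limsup\mathrm{Ov}_N\le(1-q)^2$. For small $\delta$, part (c), the triangle inequality and Fatou's lemma give $\liminf\mathrm{Ov}_N\ge(1-q-\delta)^2(1-2\delta)$. Let $\delta\to0$. $\square$

### A.6. Proof for Lemma 4

Let $\Omega$ be the complement of $[-1,-\lambda^2]$ in the Riemann sphere. Let $\psi:\Omega\to\mathbb D$ be a conformal map that is real on the real axis and has $\psi(\infty)=0$.

Each $f_\kappa$ is holomorphic on $\Omega$, vanishes at $\infty$, and has $|\operatorname{Im}f_\kappa|<\pi$. So $f_\kappa=\sum_{j\ge1}b_j\psi^j$ with real $b_j$, and Parseval's identity gives $\sum b_j^2\le2\pi^2$. With i.i.d. standard Gaussians $Z_j$, define
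$$G=\frac\pi\delta\sum_{j\ge1}Z_j\psi^j.$$
This is almost surely holomorphic on $\Omega$, and the shift bound gives (a).

For (b), take $W$ from (Z1) and put $D_m(\xi)=\prod_j(\xi+w_j^2)$. Since $W(-w)=1/W(w)$, the function
$$H(\xi)=\tfrac12\big(W(w)+1/W(w)\big),\qquad\xi=-w^2,$$
is a real polynomial of degree at most $m$ divided by $D_m$. For $\xi\ge0$, the point $w$ is imaginary, so $|H(\xi)|\le1$.

We have $|W|\le1$ in the right half-plane. By (Z1) and the two-constants theorem, $|W|\le2\rho^{-(1-\epsilon)m}$ on a neighborhood of $[\lambda,1]$ that does not depend on $m$. Hence there is a fixed thin ellipse $\Gamma$ around $[-1,-\lambda^2]$, with $[0,\infty)$ outside it, on which $|H|\ge\rho^{(1-\epsilon)m}/8$ for large $m$. Orient $\Gamma$ counterclockwise and define $X_m$ by
$$\frac{X_m(\xi)}{D_m(\xi)}=1+\frac1{2\pi i}\oint_\Gamma\frac{e^{G(v)}}{\xi-v}\left(1-\frac{H(\xi)}{H(v)}\right)dv.$$
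After multiplication by $D_m(\xi)$, the integrand is a polynomial in $\xi$ of degree less than $m$. So $X_m$ is monic of degree $m$, and it is real by conjugate symmetry.

Without the term $H(\xi)/H(v)$, the right side equals $e^{G(\xi)}$ for $\xi\ge0$, by Cauchy's formula. Therefore
$$\big|X_m(\xi)/D_m(\xi)-e^{G(\xi)}\big|\le C\max_\Gamma|e^G|\;\frac{\rho^{-(1-\epsilon)m}}{1+\xi}.$$
Since $G$ is bounded on $[0,\infty]$, this proves the estimate, and the positivity of $X_m$, for all $m\ge m_0(G)$. For smaller $m$, take $X_m=D_m$ and enlarge $C(G)$, using $G(\xi)=O(1/(1+\xi))$. $\square$

### A.7. Proof for Theorem 3

**Lower bound.** Fix an augmentation with $m\le m^*$, and put $\Delta=\sup_a\mathrm{TV}(Q_a,Q_{\rm id})$. Apply Lemma 3 to the absolute values of the output in the eigenbasis of $U$. Here $N=d$, $n=m+1$, the $E_j$ are half-normal, and $P=t(\cos\omega)(1+2a\cos\omega)$.

The map $w\mapsto\zeta_w=(w-1)/(w+1)$ sends the right half-plane onto $\mathbb D$. By (2), a key with $\kappa\in(0,1)$ vanishes at $\zeta_w$ for $w=\sqrt\kappa$. Also $1-|\zeta_w|\ge w$. Under this key, $\zeta_w\in\mathcal L(V)$ with probability at least $1-1/d$. Under the identity key, the same event therefore has probability at least $1-\Delta-1/d$.

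Now use the identity key, so that $P=t(\cos\omega)$. Define
$$\Psi(w)=-\log|B_P(\zeta_w)|=\sum_b\log\left|\frac{w+\bar b}{w-b}\right|\ge0.$$
The sum is over at most $m+1$ random points of the right half-plane. Since $n=O(\log^2d)$, Lemma 3 gives, for every $w$ as above,
$$\mathbb E\,\Psi(w)\ge(1-\Delta-2/d)\,\big(\tfrac12\log(dw)-C\log\log d\big)^+. \tag{8}$$

If $p<1/2$, put $\lambda=\sqrt{(1-2p)/(1+2p)}$ and integrate (8) against the measure $\chi$ of (Z2). This gives
$$(m+1)\log\rho\ge(1-\Delta-o(1))\,\tfrac12\log d.$$

If $p=1/2$, integrate (8) against $dw/w$ on $[1/d,1)$. Each term of $\Psi$ contributes at most
$$\int_0^\infty\log\left|\frac{w+|b|}{w-|b|}\right|\frac{dw}w=4\sum_{j\text{ odd}}\frac1{j^2}=\frac{\pi^2}2.$$
This gives
$$(m+1)\,\pi^2/2\ge(1-\Delta-o(1))\,\tfrac14\log^2d.$$

In both cases $\Delta\ge1-m/m^*-o(1)$, uniformly over augmentations.

**Upper bound for $p<1/2$.** If $X$ has degree at most $m$, then $X(\xi)/(1+\xi)^m$ is a polynomial of degree at most $m$ in $\cos\omega$. Apply Lemma 4 with the same $\lambda$, and with $\epsilon$ so small that $(1-\epsilon)(1+\varepsilon)>1$. With an independent standard Gaussian $Z$, set
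$$t(\cos\omega)=e^{Z/\delta}\,\frac{X_m[G](\xi)}{(1+\xi)^m}. \tag{9}$$
Given a key $a$, couple two copies so that $G'=G+f_\kappa$ and $Z'=Z+\delta\log(1+2a)$ with probability at least $1-2\delta$. By (2) and Lemma 4(b), on this event $t(U)S=t'(U)(I+E)$ with
$$\|E\|_F^2=O_{\mathbb P}\big(d\,\rho^{-2(1-\epsilon)m}\big)=o_{\mathbb P}(1),$$
because $\rho^{2m^*}=d$. The estimate involves only $C(G)$ and $C(G')$, whose marginal laws are fixed, so it is uniform in $a$. By (3), $\limsup\Delta_d(m)\le2\delta$. Let $\delta\to0$.

**Upper bound for $p=1/2$.** Fix a small $\lambda$ and cut the range of $\kappa$ at the points $\kappa_j=\lambda^{2j}$, for $0\le j\le J$. Here $J=\lceil2\log d/\log(1/\lambda)\rceil$, so that $\kappa_J\le d^{-4}$. Put
$$m_j=\left\lceil\frac{\log^+(d\lambda^j)+\log\log d}{2(1-\epsilon)\log\rho}\right\rceil.$$
Take a standard Gaussian $Z$, copies $G_j$ of $G$, and integers $n_j$ uniform on $\{0,\dots,\lceil1/\delta\rceil\}$, all independent. Define
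$$t(\cos\omega)=e^{Z/\delta}\prod_{j=0}^{J-1}\frac{X_{m_j}[G_j](\xi/\kappa_j)}{(1+\xi)^{m_j}}\ \prod_{j=0}^{J}\left(\frac{\xi+\kappa_j}{\xi+1}\right)^{n_j}.$$

Suppose first that $\kappa\in[\kappa_{j+1},\kappa_j]$. Then
$$f_\kappa(\xi)=f_{\kappa/\kappa_j}(\xi/\kappa_j)+f_{\kappa_j}(\xi).$$
Couple $G_j'=G_j+f_{\kappa/\kappa_j}$ and $n_j'=n_j+1$, couple $Z'$ as before, and keep all other variables equal. This fails with probability at most $3\delta$.

The $i$-th smallest grid value of $\xi$ is $\tan^2\frac{i\pi}{2(d+1)}\ge\frac{i^2}{(d+1)^2}$. Comparison with an integral gives $\sum_\xi(1+\xi/\kappa_j)^{-2}\le(d+1)\lambda^j$, where the sum is over the grid. Hence, uniformly in $j$ and $a$,
$$\|E\|_F^2=O_{\mathbb P}\big(d\lambda^j\rho^{-2(1-\epsilon)m_j}\big)=O_{\mathbb P}(1/\log d).$$

If instead $\kappa<\kappa_J$, shift only $n_J$ and $Z$. The eigenvalues of $E$ are then at most $\kappa_J/\xi=O(d^{-2})$ in modulus. In both cases, (3) bounds the total variation by $3\delta+o(1)$.

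Finally, since $M(\lambda)\le\log(4/\lambda)$,
$$\deg t\le\sum_{j<J}m_j+O(\log d)\le\frac{\log(4/\lambda)}{(1-\epsilon)\log(1/\lambda)}\cdot\frac{\log^2d}{2\pi^2}+O(\log d\,\log\log d).$$
For small $\lambda$ and $\epsilon$, this is eventually below $(1+\varepsilon)m^*$. Let $\delta\to0$. $\square$

### A.8. Proof for Corollary 1

For (a), use (9) with $\delta/2$ in place of $\delta$ and with $m=\lceil(1+\varepsilon/2)m^*\rceil$. For (b), use $T_G$ from Appendix A.5. There $\hat S/|\hat S|$ is smooth and equals 1 at the origin, so $\|O_s\mu-\mu\|\le C(s)\|\nabla\mu\|\to0$.

In both cases, (3) shows that the labeled augmented CUDA and augmented clean distributions are within $\delta+o(1)$ in total variation. The Bayes classifier of the first is therefore within $2\delta+o(1)$ of optimal on the second. It remains to find a classifier with accuracy $\phi(\|\mu\|)-o(1)$ on augmented clean data.

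Let hats on vectors denote coordinates in the orthonormal eigenbasis of the filters. In both constructions, the response of $T$ is $De^{\Phi}(1+o_{\mathbb P}(1))$, uniformly in frequency. Here $D>0$ is deterministic, and $\Phi$ is a random continuous function whose law does not depend on the dimension. At each frequency, estimate $e^\Phi$ by the root mean square of $|\widehat{Tx}|/D$ over the grid frequencies within distance $1/\log d$. Divide $\widehat{Tx}$ by $D$ times this estimate, and call the resulting vector $\tilde x$.

First let $x\sim\mathcal N(0,I)$. By chi-square tail bounds and a union bound, all local averages of $|\hat x|^2$ are simultaneously $1+o_{\mathbb P}(1)$. By uniform continuity of $\Phi$, the coordinates of $\tilde x$ are $\hat x_j(1+e_j)$ with $\max_j|e_j|=o_{\mathbb P}(1)$.

The $e_j$ depend only on $T$ and the moduli $|\hat x_j|$. Given these, the signs or phases of the $\hat x_j$ are centered, and they are independent apart from conjugate pairs. Thus $\langle\mu,\tilde x-x\rangle$ has conditional second moment at most
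$$2\max_j|e_j|^2\sum_j|\hat\mu_j|^2|\hat x_j|^2=o_{\mathbb P}(1).$$
So $\langle\mu,\tilde x-x\rangle\to0$ in probability. By (4), the same holds under $\mathcal N(\pm\mu,I)$. The classifier $\operatorname{sign}\langle\mu,\tilde x\rangle$ therefore has accuracy $\phi(\|\mu\|)-o(1)$. $\square$
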